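# Multiple predicting cross-validation under shape constraints: bias, interior minimax rates and the number of folds

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Multiple predicting cross-validation (MPCV) fits a model on each of $K$ folds and predicts each observation by averaging the fits from the other folds. We study it for least squares under the constraint $f^{(r)}\ge0$, which gives monotone regression for $r=1$ and convex regression for $r=2$. The design is a regular grid, the folds are interleaved, and the errors have a smooth density satisfying a Poincaré inequality. Loss is measured on an interior interval near which $f^{(r)}$ is bounded away from zero. In this setting the full-sample fit has risk of order $n^{-2r/(2r+1)}$, however smooth $f$ is. We prove that averaging over folds doubles the smoothness that the fit can exploit. For every $r\ge1$ and every Hölder exponent $\beta\in[r,2r]$, the MPCV predictions attain the minimax rate $n^{-2\beta/(2\beta+1)}$, without logarithmic factors, when $K$ is chosen by the MPCV criterion itself. The limit $2r$ is sharp. The main step is to show that a fit on $m$ points has pointwise error of order $m^{-r/(2r+1)}$ but bias only $O(m^{-\beta/(2r+1)})$.

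**KEYWORDS** Convex regression; cross-validation; divide and conquer; isotonic regression; number of folds

## 1. Introduction

Cross-validation (CV), as developed by Stone (1974) and Geisser (1975), divides the data between construction and validation. The best division depends on the problem. Shao (1993) showed that consistent selection among linear models calls for a small construction sample, while Yang (2007) found that this need not hold for nonparametric procedures.

Jung (2018) proposed multiple predicting cross-validation (MPCV). A model is constructed on each single fold, and the $K-1$ predictions available for an observation are averaged before they are scored. Jung's theory is confined to parametric models. It suggests $K\approx\log n$ and leaves a general rule for $K$ open.

This raises two questions for nonparametric models. How much can be gained by averaging fits from small folds? Can the data determine how small the folds should be? We answer both for least squares under the constraint $f^{(r)}\ge0$, for every order $r$. This fit has no tuning parameter, so any gain is due to the folds alone.

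The closest earlier work concerns $r=1$. Banerjee, Durot, and Sen (2019) discovered that an average of isotonic fits on disjoint subsamples can beat the full-sample fit at a fixed function. They also showed that its maximal pointwise risk deteriorates as the number of subsamples grows. Shi, Lu, and Song (2018) studied such averages for cube-root M-estimators. The attainable gain is governed by the bias of one fit. Dai, Song, Barber, and Raskutti (2020) determined the order of this bias for isotonic regression up to logarithms, under weaker error conditions than ours. Averaging is also known to improve the rates of nearest neighbours (Biau, Cérou, and Guyader 2010) and of random partitions (Mourtada, Gaïffas, and Scornet 2020).

Less is known for $r\ge2$. For convex regression, Mammen (1991) obtained the pointwise rate, and Groeneboom, Jongbloed, and Wellner (2001) obtained the limit law. We know of no bound that makes the bias polynomially smaller than this rate. For $r\ge3$, even the spacing of the knots is an obstacle. The limit theory of Balabdaoui and Wellner (2007) for the related density problem bounds this spacing by assuming a conjecture on spline interpolation.

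We work with a regular grid, interleaved folds, and errors whose density is smooth and satisfies a Poincaré inequality. We consider an interior interval near which $f^{(r)}$ is bounded away from zero and $f$ has Hölder smoothness $\beta\in[r,2r]$. The results are as follows.

1. A fit on $m$ points has knot spacing $O_P(m^{-1/(2r+1)})$ and pointwise error of order $m^{-r/(2r+1)}$. Its bias is $O(m^{-\beta/(2r+1)})$. For $\beta=2r$, this is the square of the error rate.
2. With $K$ chosen by MPCV, the averaged predictions have risk $O(n^{-2\beta/(2\beta+1)})$. For example, convex regression improves from $n^{-4/5}$ to $n^{-8/9}$ when $\beta=4$.
3. The gain stops at $\beta=2r$, even for some infinitely differentiable functions.

Section 2.1 describes the method. Section 2.2 treats a given number of folds, and Section 2.3 treats its selection. Examples follow in Section 3 and a discussion in Section 4. All proofs are in the Appendix.

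## 2. Multiple predicting cross-validation under shape constraints

### 2.1. MPCV in the shape-constrained model

Consider the model
$$y_i=f(x_i)+\epsilon_i,\qquad x_i=i/n,\quad i=1,\dots,n. \tag{1}$$
Fix an integer $r\ge1$ and write $\Delta\theta_j=\theta_{j+1}-\theta_j$. A sequence is *$r$-monotone* if $\Delta^r\theta\ge0$. A function is $r$-monotone if its values on every equally spaced grid are.

The $k$th fold consists of the indices $i\equiv k \pmod K$. It is a regular grid with spacing $\delta$, and we put
$$\delta=K/n,\qquad h=\delta^{1/(2r+1)}. \tag{2}$$
Let $\hat\theta$ be the least-squares projection of the responses in this fold onto the $r$-monotone sequences. A *knot* is a position $j$ with $\Delta^r\hat\theta_j>0$.

If $z_j$ are the design points of the fold, we extend the fit by
$$\hat f_k(x)=\sum_j\hat\theta_j\,b_r\{(x-z_j)/\delta\}, \tag{3}$$
where $b_r$ is the centred cardinal B-spline of order $r$. This is a step function for $r=1$ and linear interpolation for $r=2$. We use only that $b_r$ is non-negative, vanishes outside $[-r/2,r/2]$, and has integer translates summing to one.

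Fix a compact interval $I\subset(0,1)$ of positive length. For $i$ in the $k$th fold, the averaged prediction is
$$\hat y_i(K)=\frac1{K-1}\sum_{l\ne k}\hat f_l(x_i).$$
The criterion and the loss are
$$\mathrm{MPCV}(K)=\frac1n\sum_{x_i\in I}\{y_i-\hat y_i(K)\}^2,\qquad L(K)=\frac1n\sum_{x_i\in I}\{\hat y_i(K)-f(x_i)\}^2, \tag{4}$$
and the risk is $R(K)=EL(K)$.

**Algorithm 2.1.**

1. *Let $\mathcal K$ be the set of powers of two in $[2,\sqrt n]$.*
2. *For each $K\in\mathcal K$, compute the $K$ fits (3) and the averages $\hat y_i(K)$.*
3. *Select a minimiser $\hat K$ of $\mathrm{MPCV}(K)$ over $\mathcal K$.*
4. *Report $\hat y_i(\hat K)$ for $x_i\in I$.*

The averaging and the criterion are those of Jung (2018). Here $K$ is the quantity being selected, and there is no refit on the full sample. If an $r$-monotone output is wanted, the reported vector can be projected onto the $r$-monotone sequences. This cannot increase the loss when $f$ is $r$-monotone.

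### 2.2. Theoretical properties for a given number of folds

We use the following conditions.

- **(C1)** The errors are *iid* with mean zero. For some $c_P<\infty$, $\operatorname{Var}\chi(\epsilon_1)\le c_PE\chi'(\epsilon_1)^2$ for all Lipschitz functions $\chi$.
- **(C2)** The errors have a positive, $r$ times continuously differentiable density $\pi$, with $\int(\pi^{(j)})^2/\pi<\infty$ for $1\le j\le r$.
- **(C3)** $f$ is $r$-monotone on $[0,1]$ and $|f|\le A$.
- **(C4)** There are $\beta\in[r,2r]$ and an open interval $U$ with $I\subset U\subset(0,1)$ on which the following hold. The derivatives of $f$ up to order $\lfloor\beta\rfloor$ exist and are bounded by $A$, and $f^{(r)}\ge a>0$. If $\beta$ is not an integer, $f^{(\lfloor\beta\rfloor)}$ is Hölder with exponent $\beta-\lfloor\beta\rfloor$ and constant $A$.

(C1) is a Poincaré inequality. It implies that all moments are finite, and it holds with the same constant for the vector of errors (Ledoux 2001). Normal, logistic and centred Gumbel errors satisfy (C1) and (C2), so symmetry is not required. (C4) says that, near $I$, the function is smooth and the constraint is strict.

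Constants $c,C,\delta_0>0$ may depend on the error law and on $r,\beta,a,A,I,U$, but not otherwise on $f$, and not on $n$ or $K$. The first theorem concerns a single fit. It includes the full-sample fit as the case $K=1$.

**Theorem 2.1.** *Suppose (C1)–(C4) hold and fix $p\ge2$. There are constants, which may also depend on $p$, such that the following hold for $1\le K\le\delta_0n$, every fold $k$ and every $x\in I$.*

*(a) $E|\hat f_k(x)-f(x)|^p\le Ch^{rp}$. As $\delta\to0$, the distance from $x$ to the nearest knot on either side is $O_P(h)$.*

*(b) $|E\hat f_k(x)-f(x)|\le Ch^{\beta}$.*

*(c) $\operatorname{Var}\hat f_k(x)\ge ch^{2r}$.*

The reason for (b) is as follows. The residual vector is the $r$th difference of a vector of Lagrange multipliers. On the scale of $x$, these multipliers have size $h^{2r}$; for $r=1$, compare Durot and Tocquet (2003). They oscillate over distances of order $h$, so differentiating $r$ times gives an error of size $h^r$. Their *expectation*, however, depends essentially only on $f^{(r)}$ near $x$. For smooth $f$ it varies over distances of order one, and differentiating it costs only a constant.

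Since the folds are independent, Theorem 2.1 controls their average.

**Corollary 2.2.** *Suppose (C1)–(C4) hold. For $2\le K\le\delta_0n$,*
$$\frac c{nh}\le R(K)\le C\Big(\frac1{nh}+h^{2\beta}\Big). \tag{5}$$
*Further, fix $x\in I$, and let $\bar f(x)$ and $s^2(x)$ be the sample mean and variance of $\hat f_1(x),\dots,\hat f_K(x)$. If $\beta>r$, $K\to\infty$ and $K=o(n^{2(\beta-r)/(2\beta+1)})$, then*
$$\sqrt K\{\bar f(x)-f(x)\}/s(x)\to N(0,1)\quad\text{in distribution.}$$

The upper bound in (5) has the form of the risk of a kernel estimator of order $2r$ with bandwidth $h$. The next result shows that this order is exact.

**Theorem 2.3.** *Suppose (C1) and (C2) hold. There is an $f\in C^\infty[0,1]$ with $f^{(r)}\ge1$ such that, for $2\le K\le\delta_0n$,*
$$c\Big(\frac1{nh}+h^{4r}\Big)\le R(K)\le C\Big(\frac1{nh}+h^{4r}\Big).$$
*For this $f$ and this range of $K$, the best order of risk is $n^{-4r/(4r+1)}$. It is attained if and only if $K\asymp n^{2r/(4r+1)}$.*

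### 2.3. Selection of the number of folds

The best $K$ in (5) depends on the unknown $\beta$. The following lemma shows that the values of the MPCV criterion can be compared across different $K$. Its proof is a second-moment argument, similar in spirit to the treatment of Lipschitz estimators by Bellec and Zhang (2021).

**Lemma 2.4.** *Suppose (C1) holds. For all large $n$ and every $f$, there is a random variable $Z\ge0$ with $EZ^2\le6c_P|\mathcal K|$ such that*
$$L(\hat K)^{1/2}\le\min_{K\in\mathcal K}L(K)^{1/2}+4Z/\sqrt n.$$

Consider the two least-squares fits obtained for $K=2$. Let $R_{\rm half}$ be the larger of their mean-squared errors, each averaged over its own design points.

**Theorem 2.5.** *For all large $n$, Algorithm 2.1 has the following properties.*

*(a) Under (C1)–(C4),*
$$EL(\hat K)\le\{1+o(1)\}\min_{K\in\mathcal K}R(K)\le Cn^{-2\beta/(2\beta+1)}.$$
*Under the same conditions, the full-sample fit has risk at least $cn^{-2r/(2r+1)}$ on $I$.*

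*(b) Under (C1) and (C3) alone, $EL(\hat K)\le C(R_{\rm half}+n^{-1}\log n)$.*

For normal errors and $A>2a$, the rate in (a) is minimax. Indeed, the class defined by (C3) and (C4) contains $2ax^r/r!$ together with a small Hölder ball of perturbations supported in $I$. The usual lower bound therefore applies (Tsybakov 2009, Section 2.6).

## 3. Examples

Table 1 lists the orders for $\beta=2r$ under (C1)–(C4).

**Table 1.** Risk on $I$ and the number of folds that balances (5).

| Constraint | Full-sample fit | Balancing $K$ | Bound for Algorithm 2.1 |
|---|---|---|---|
| monotone, $r=1$ | $n^{-2/3}$ | $n^{2/5}$ | $n^{-4/5}$ |
| convex, $r=2$ | $n^{-4/5}$ | $n^{4/9}$ | $n^{-8/9}$ |
| $r=3$ | $n^{-6/7}$ | $n^{6/13}$ | $n^{-12/13}$ |

By the lower bound in (5), the rule $K\approx\log n$ gains at most a factor of order $(\log n)^{1/(2r+1)}$ over the full-sample fit. The polynomial gain requires polynomially many folds.

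Now drop (C4) and take normal errors. Uniformly under (C3), $R_{\rm half}=O(n^{-2/3})$ for $r=1$ (Zhang 2002), and $R_{\rm half}=O(n^{-4/5})$ for $r=2$ (Chatterjee 2016). By Theorem 2.5(b), Algorithm 2.1 keeps these worst-case rates. In the loss (4), a data-driven $K$ thus obtains the gain at smooth functions without a slower worst-case rate. The negative result of Banerjee, Durot, and Sen (2019) concerns a deterministic number of folds and pointwise risk.

## 4. Discussion

In the model studied here, the averaging step of MPCV produces a better estimator than the one fitted to all the data. The number of folds acts as a smoothing parameter, and the MPCV criterion selects it at no first-order cost. A final refit on the full sample would discard the gain.

The faster rates are proved on interior intervals where the constraint is strict. We make no such claim at the boundary or where $f^{(r)}$ vanishes. The bias argument uses the translation invariance of a regular grid and the smoothness of the error density. Random designs, randomly assigned folds and discrete errors are not covered.

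## Appendix

Two ideas are borrowed from elliptic equations. The first is a local energy inequality, which replaces the maximum principle in problems of higher order (see Bernis 1984). The second is to propagate a bound from large scales down to a smallest good scale (Avellaneda and Lin 1987; Armstrong and Smart 2016).

### A.1. Notation

A *run* is a set of consecutive integers. Let $\nabla u_i=u_{i-1}-u_i$, so that $\nabla$ is the adjoint of $\Delta$. We write $\|\cdot\|$ for the Euclidean norm, $\|\theta\|_N^2=\sum_{|i|\le N}\theta_i^2$, and TV for total variation. We use the following refinement property of divided differences (see de Boor 2005).

**(D)** A divided difference of $\theta$ of order $\nu$ at integer nodes is a convex combination of those values $\Delta^\nu\theta_i/\nu!$ for which $i,\dots,i+\nu$ lie between the extreme nodes.

Let $y=g+\epsilon$ on a run $J$, with *iid* errors satisfying (C1) and (C2). Let $\hat\theta$ be the projection of $y$ onto the $r$-monotone sequences, and put $e=\hat\theta-g$. The Kuhn–Tucker conditions give a sequence $u$, zero unless $i,i+r\in J$, such that
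$$\hat\theta=y+\nabla^ru,\qquad u\ge0,\qquad u_i\,\Delta^r\hat\theta_i=0. \tag{A1}$$
The sequence $u$ is obtained from $\hat\theta-y$ by $r$ summations. Hence it is unique and is a Lipschitz function of $y$. Adding a polynomial of degree less than $r$ to $y$ adds it to $\hat\theta$ and leaves $u$ unchanged.

Put $\rho=\delta^r$ and $H=h/\delta$. Then
$$\rho H^r=h^r=H^{-1/2}. \tag{A2}$$
We call the problem *regular*, with constants $(a,A,B)$, if:

- $J$ contains all integers with $|i|\le1/(B\delta)$, and $|J|\le B/\delta$;
- $g$ is $r$-monotone on $J$, and $|g|\le B$;
- $a\rho\le\Delta^rg_i\le A\rho$ whenever $|i|,|i+r|\le1/(B\delta)$.

Under (C3) and (C4), for small $\delta$, every fold gives a regular problem when its index is centred at a design point within $r\delta$ of $I$.

Fix a smooth function $\phi$ with values in $[0,1]$, equal to one on $[-1,1]$ and zero outside $(-2,2)$. At scale $N$ we write $\phi_i=\phi(i/N)$.

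### A.2. Deterministic estimates

In this subsection, $C$ depends only on $r,a,A$. The number $\gamma>0$ is small, and the integer $N$ exceeds a threshold depending on $r$ and $\gamma$.

**Lemma A.1.** *Let $1\le\nu\le r$. A $\nu$-monotone sequence consists of at most $\nu$ monotone pieces. If $\theta$ is $\nu$-monotone on $[-2N,2N]$, then its largest absolute value and its total variation on $[-N,N]$ are at most $C\mu$, where $\mu=N^{-1}\sum_{|i|\le2N}|\theta_i|$.*

**Proof.** A sequence has at most one more sign change than its difference. So $\Delta\theta$ has at most $\nu-1$ sign changes, which proves the first claim.

By averaging, we can choose $\nu$ nodes in each of $[-2N,-N)$ and $(N,2N]$ at which $|\theta|\le C\mu$, at distance at least $cN$ from each other and from $[-N,N]$. Fix $|i|\le N$. By (D), the divided difference at $i$ and any $\nu$ of these nodes is non-negative. All its coefficients have size of order $N^{-\nu}$.

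With all $\nu$ nodes on the left, the coefficient of $\theta_i$ is positive, so $\theta_i\ge-C\mu$. With exactly one node on the right, it is negative, so $\theta_i\le C\mu$. The bound on the variation now follows from the first claim. ∎

**Lemma A.2.** *Suppose every run of $\lceil\gamma N\rceil$ indices in $[-4N,4N]$ contains an index with $v\le0$ and an index with $v\ge0$. Suppose also that $\nabla^rv=d-\xi$ on $[-4N,4N]$, where the sums of $\xi$ over runs in this interval are at most $S$ in absolute value. Then*
$$\|\nabla^r(\phi v)-\phi\nabla^rv\|\le C\gamma\|d\|_{4N}+CSN^{-1/2}, \tag{A3}$$
$$|v_0|\le CN^{r-1/2}\|d\|_{4N}+CN^{r-1}S. \tag{A4}$$

**Proof.** Put $\ell=r\lceil\gamma N\rceil\le N$. For $|i|\le3N$, let $Q_i=[i-\ell,i]$. In $Q_i$ we can choose $r$ increasing nodes at which $v$ weakly alternates in sign, starting with either sign. The coefficients of a divided difference also alternate. By (D), for each $j<r$, the differences $\nabla^jv$ formed within $Q_i$ include a non-negative and a non-positive value.

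Each of these differences is therefore bounded in absolute value by the absolute sum of $\nabla^{j+1}v$ over some run, again formed within $Q_i$. Starting from $\nabla^rv=d-\xi$, we obtain
$$|\nabla^{r-j}v_i|\le C\ell^{\,j-1}\Big\{\Big(\ell\sum_{t\in Q_i}d_t^2\Big)^{1/2}+S\Big\},\qquad1\le j\le r.$$
The case $j=r$, $i=0$ gives (A4). Summing squares over $i$ gives
$$\|\nabla^{r-j}v\|_{3N}\le C\ell^{\,j}\|d\|_{4N}+C\ell^{\,j-1}N^{1/2}S.$$
Now (A3) follows from $|\nabla^j\phi|\le CN^{-j}$ and the Leibniz formula
$$\nabla^r(\phi v)_i=\sum_{j=0}^r\binom rj\nabla^j\phi_i\,\nabla^{r-j}v_{i-j}.\qquad∎$$

For a regular problem, define the scaled energy and noise
$$\mathcal E(N)=\frac{\|e\|_N^2}{\rho^2N^{2r+1}},\qquad\mathcal S(N)=\frac1{\rho N^{r+1}}\max_Q\Big|\sum_{i\in Q}\epsilon_i\Big|,$$
where $Q$ ranges over the runs in $[-N,N]$.

**Lemma A.3.** *There is $c_1\in(0,1]$, depending only on $r$ and $a$, with the following property. Let $\gamma$ be sufficiently small and put $\eta=c_1\gamma^{2r+1}$. If $8N\le1/(B\delta)$ and $\mathcal E(8N)\le\eta$, then:*

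*(i) every run of $\lceil\gamma N\rceil$ indices in $[-4N,4N]$ contains a knot;*

*(ii) on $[-4N,4N]$, both $\max|e|$ and $\mathrm{TV}(e)$ are at most $C\rho N^r$, and for $r\ge2$ we have $|\Delta e|\le C\rho N^{r-1}$ on $[-N,N]$;*

*(iii) if also $\mathcal S(8N)\le\gamma\eta$, then $\mathcal E(N)\le\eta$ and $|u_0|\le C\rho N^{2r}$.*

**Proof.** Divide all sequences by $\rho$, so that we may take $\rho=1$.

(i) On a run without knots, $\Delta^re=-\Delta^rg\le-a$. Put $\ell=\lfloor\lceil\gamma N\rceil/(r+1)\rfloor$. An $r$th difference with step $\ell$ is a sum of $\ell^r$ differences with step one. At each of the first $\ell$ indices of the run, that difference of $e$ is thus at most $-a\ell^r$. These $\ell$ differences use disjoint nodes, so
$$\|e\|_{8N}^2\ge4^{-r}a^2\ell^{2r+1}.$$
For small $c_1$, this contradicts $\mathcal E(8N)\le\eta$.

(ii) Let $P_0$ be the polynomial of degree less than $r$ that agrees with $g$ at $0,\dots,r-1$. Then $|g-P_0|\le CN^r$ on $[-8N,8N]$. Both $g-P_0$ and $\hat\theta-P_0$ are $r$-monotone, with mean absolute value at most $CN^r$ there. Apply Lemma A.1 to each. For $r\ge2$, apply it again to their first differences, with $\nu=r-1$.

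(iii) By (i) and (A1), $u$ has a zero in every run of $\lceil\gamma N\rceil$ indices in $[-4N,4N]$. Also $\nabla^ru=e-\epsilon$. Lemma A.2 therefore applies with $v=u$, $d=e$ and $S=(8N)^{r+1}\gamma\eta$, and (A4) gives the bound on $u_0$.

Next, (A1) gives
$$\langle\nabla^r(\phi u),e\rangle=\langle\phi u,\Delta^r\hat\theta-\Delta^rg\rangle=-\langle\phi u,\Delta^rg\rangle\le0.$$
Consequently,
$$\sum_i\phi_ie_i^2\le\sum_i\phi_ie_i\epsilon_i+\|\nabla^r(\phi u)-\phi\nabla^ru\|\,\|e\|_{4N}.$$
By summation by parts and (ii), the first term is at most $CSN^r$. By (A3), the second is at most $C\gamma\eta N^{2r+1}$. Hence $\mathcal E(N)\le C\gamma\eta$, which is at most $\eta$ for small $\gamma$. ∎

### A.3. Moments, locality and derivatives

From now on $\delta$ is sufficiently small. Put $N_j=8^j\lceil H\rceil$, and let $T$ be the largest $j$ with $N_j\le1/(B\delta)$. Then $8^T\asymp1/h$. For $1\le j\le T$, define the increasing events
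$$G_j=\{\mathcal E(N_T)\le\eta\}\cap\{\mathcal S(N_l)\le\gamma\eta\text{ for }j\le l\le T\}.$$
By downward induction, all conclusions of Lemma A.3 hold on $G_j$ for $N=N_{j-1},\dots,N_{T-1}$.

**Lemma A.4.** *In a regular problem, for every $p\ge2$ and every sufficiently small fixed $\gamma$,*
$$P(G_j^c)\le C8^{-pj},\qquad\|e_0\|_{L^p}\le Ch^r,\qquad\|u_0\|_{L^p}\le Ch^rH^r. \tag{A5}$$
*The constants $C$ do not depend on $B$, although the required smallness of $\delta$ may.*

**Proof.** The Doob and Marcinkiewicz–Zygmund inequalities, with (A2), give
$$\|\mathcal S(N)\|_{L^p}\le C(H/N)^{r+1/2}.$$
By Markov's inequality, the noise conditions in $G_j$ fail with probability at most $C8^{-pj}$.

For the top scale, divide $J$ into runs of length between $b$ and $2b$, where $b=\lceil|J|^{1/2}\rceil$. Let $S_*$ be the largest absolute sum of errors over a run of length at most $2b$. Since $g$ is feasible, $\|e\|^2\le\langle e,\epsilon\rangle$. Summation by parts on each run gives
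$$\|e\|^2\le S_*\Big\{b^{-1}\sum_i|e_i|+2\,\mathrm{TV}(e)\Big\}\le CS_*(\|e\|+B).$$
The last step uses that $\hat\theta$ and $g$ each have at most $r$ monotone pieces. Thus $\|e\|\le C(S_*+B)$.

For every $p'\ge2$ we have $ES_*^{p'}\le C|J|^{1+p'/4}$, whereas $\rho^2N_T^{2r+1}\asymp1/\delta$. Hence $P\{\mathcal E(N_T)>\eta\}$ is smaller than any fixed power of $\delta$ once $\delta$ is small. Since $8^T\le1/\delta$, the first bound in (A5) follows.

On $G_j$, Lemma A.3 gives $|e_0|\le Ch^r8^{rj}$ and $|u_0|\le Ch^rH^r8^{2rj}$. Sum their $p$th powers over $G_1$ and the events $G_j\setminus G_{j-1}$, using the first bound with an exponent larger than $2rp$.

Outside $G_T$, use $|e_0|\le\|\epsilon\|$ and $|u_0|\le|J|^r\|\epsilon\|$. The probability of $G_T^c$ is smaller than any fixed power of $\delta$, so this part is negligible by the Cauchy–Schwarz inequality. ∎

The next lemma shows that data many multiples of $H$ away have very little effect.

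**Lemma A.5.** *Consider two regular problems with the same constants on one probability space, possibly on different runs $J$. Suppose their means and their errors agree on $[-N_q,N_q]$, where $0\le q\le T$. Then, for every fixed $p$,*
$$\|e_0-e_0'\|_{L^2}+H^{-r}\|u_0-u_0'\|_{L^2}\le Ch^r8^{-pq}.$$

**Proof.** For $q\le1$ this follows from (A5). Let $q\ge2$ and $j=\lceil q/2\rceil$, and work on $G_j\cap G_j'$.

Put $v=u-u'$ and $d=e-e'$. On $[-N_q,N_q]$ we have $d=\hat\theta-\hat\theta'=\nabla^rv$. For differences formed within this interval, (A1) gives
$$v_i\Delta^rd_i=-u_i\Delta^r\hat\theta_i'-u_i'\Delta^r\hat\theta_i\le0. \tag{A6}$$
Moreover, $v\le0$ at the knots of $\hat\theta$ and $v\ge0$ at those of $\hat\theta'$. Lemma A.2 thus applies with $S=0$ at each of $N=N_{j-1},\dots,N_{q-1}$.

By (A6), $\langle\nabla^r(\phi v),d\rangle\le0$. Together with (A3), this yields
$$\|d\|_N^2\le C\gamma\|d\|_{8N}^2,$$
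with $C$ independent of $\gamma$. We also have $\|d\|_{N_q}^2\le4\rho^2N_q^{2r+1}$ and $q-j\ge q/3$. Given any $p'$, we can therefore choose $\gamma$ so small that
$$\|d\|_{N_j}^2\le C8^{-p'q}\rho^2H^{2r+1}. \tag{A7}$$

We now pass to the values at zero. By (A4), $|v_0|\le CN_j^{r-1/2}\|d\|_{N_j}$.

If $r\ge2$, Lemma A.3(ii) shows that $|d_i|\ge|d_0|/2$ for at least $c|d_0|/(\rho N_j^{r-1})$ indices near zero. Hence
$$|d_0|^3\le C\rho N_j^{r-1}\|d\|_{N_j}^2.$$

If $r=1$, (A6) says that $v$ is convex where it is positive and concave where it is negative. A run of positive values therefore cannot lie between two non-positive values, and likewise with the signs reversed. Both fits have knots on both sides of $\{-1,0\}$. So $v_{-1}=v_0=0$, and $d_0=0$.

For large $p'$, these estimates and (A7) give the required bound on $G_j\cap G_j'$. On its complement, use the Cauchy–Schwarz inequality, the fourth moments in (A5), and the tail bound in (A5) with a large exponent. ∎

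**Lemma A.6.** *Let $F(y)$ be either $\hat\theta_0$ or $H^{-r}u_0$, and put $\Psi(g)=EF(g+\epsilon)$. Then $\Psi$ is $r$ times continuously differentiable. Suppose the problem with mean $g$ is regular, $1\le l\le r$, and*
$$|w_\alpha(i)|\le h^r(1+|i|/H)^{2r},\qquad i\in J,\quad\alpha=1,\dots,l.$$
*Then $|D^l\Psi(g)[w_1,\dots,w_l]|\le Ch^r$. If $w_1$ vanishes on $[-N_q,N_q]$ for some $q\le T$, the bound improves to $Ch^r8^{-q}$.*

**Proof.** Let $\Pi$ be the joint density of the errors. The function $F$ is Lipschitz. By (C1), (C2) and the Cauchy–Schwarz inequality, the derivatives of $\Pi$ up to order $r$ are integrable against functions of linear growth. We may therefore differentiate the convolution through $\Pi$, obtaining the continuous derivatives
$$D^l\Psi(g)[w_1,\dots,w_l]=(-1)^lE\{F(g+\epsilon)\Gamma\},\qquad\Gamma=\frac{\partial_{w_1}\cdots\partial_{w_l}\Pi}{\Pi}(\epsilon). \tag{A8}$$

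The variables $\psi_j(\epsilon_i)=\pi^{(j)}(\epsilon_i)/\pi(\epsilon_i)$, $1\le j\le r$, have mean zero and finite variance. The product rule writes $\Gamma$ as a sum over partitions of $\{1,\dots,l\}$. A partition with blocks $V_1,\dots,V_b$ contributes
$$\sum_{i_1,\dots,i_b\text{ distinct}}\ \prod_{t=1}^b\Big\{\psi_{|V_t|}(\epsilon_{i_t})\prod_{\alpha\in V_t}w_\alpha(i_t)\Big\}.$$
Terms with different sets of indices are orthogonal. It follows that
$$E\Gamma=0,\qquad\|\Gamma\|_{L^2}\le C\prod_\alpha\|w_\alpha\|. \tag{A9}$$

Divide $J$ into the shells $J_0=[-N_0,N_0]$ and $J_t=\{N_{t-1}<|i|\le N_t\}$ for $1\le t\le T$, and let $J_{T+1}$ be the remainder. By (A2) and $|J|\le CN_T$, the restriction of $w_\alpha$ to $J_t$ has norm at most $C8^{(2r+1/2)t}$.

Expand (A8) by multilinearity, so that each direction is supported in one shell. Consider a term whose outermost shell is $J_t$. Its $\Gamma$ factorises over the shells, and the factor belonging to $J_t$ has mean zero. Let $\epsilon'$ be obtained by replacing the errors in $J_t$ with independent copies. Then $E\{F(g+\epsilon')\Gamma\}=0$. The term is thus at most
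$$\|F(g+\epsilon)-F(g+\epsilon')\|_{L^2}\,\|\Gamma\|_{L^2}\le Ch^r8^{-pt}8^{l(2r+1/2)t}.$$
Here we used Lemma A.5 for $t\ge1$ and (A5) for $t=0$.

There are at most $(t+1)^l$ such terms, and summation with $p$ large proves the first bound. Under the additional assumption, only shells $t>q$ can be outermost, which proves the second. ∎

### A.4. Proofs of the main results

**Proof of Theorem 2.1.** By (3), $\hat f_k(x)$ is a convex combination of fitted values at design points within $r\delta$ of $x$. Over this distance, $f$ changes by $O(\delta)=O(h^{2r+1})$. It is therefore enough to prove the bounds in (a) and (b) at such a design point $x_0$, which we take as the origin of the index.

(a) This follows from Lemma A.4 and Lemma A.3(i).

(b) Let $P$ be the Taylor polynomial of $f$ at $x_0$ of degree $\lfloor\beta\rfloor$. Choose a constant $c_0>0$ so that $[x_0-2c_0,x_0+2c_0]\subset U$ and $a/2\le P^{(r)}\le2A$ on this interval. Let $W=\{i:|i|\le c_0/\delta\}$. All problems below are regular with constants $(a/2,2A,B)$ for one fixed $B$.

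*Step 1: restriction to $W$.* Apply Lemma A.5 with $q=T$, and recall that $8^T\asymp1/h$. Discarding the observations outside $W$ changes $Ee_0$ by $O(h^{2r})$.

*Step 2: replacement of $f$ by $P$.* On $W$, put $g_i=f(x_0+i\delta)$ and $w_i=P(x_0+i\delta)-g_i$. Then $w_0=0$, and
$$|w_i|\le C|i\delta|^\beta\le Ch^{\beta-r}\,h^r(1+|i|/H)^{2r}.$$
Each mean $g+\tau w$, $0\le\tau\le1$, gives a regular problem. Integrating Lemma A.6 over $\tau$, with $F=\hat\theta_0$ and $l=1$, shows that the replacement changes $Ee_0$ by $O(h^\beta)$.

*Step 3: the polynomial problem.* For the mean $P(x_0+i\delta)$ on $W$, (A1) and $E\epsilon_0=0$ give
$$Ee_0=\sum_{j=0}^r(-1)^{r-j}\binom rjEu_{-j}. \tag{A10}$$
For $|t|\le r\delta$, define
$$g^{t}(i)=\sum_{\nu\ge r}P^{(\nu)}(x_0+t)\frac{(i\delta)^\nu}{\nu!}.$$
This differs from $P(x_0+t+i\delta)$ by a polynomial in $i$ of degree less than $r$. Let $\Phi(t)$ be the expectation of $u_0$ in the problem on $W$ with mean $g^t$.

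Recentre the polynomial problem at $-j$ and remove its terms of degree less than $r$. Its multipliers are only relabelled, and its mean becomes $g^{-j\delta}$. It now differs from the problem defining $\Phi(-j\delta)$ only in that the run is shifted by $j$.

Couple the errors of these two problems so that they agree on the overlap. Since $H=h^{-2r}$, Lemma A.5 with $q=T$ and $p$ large gives
$$Eu_{-j}=\Phi(-j\delta)+O(h^{2r}).$$
Substitution in (A10) yields
$$|Ee_0|\le\delta^r\sup_{|t|\le r\delta}|\Phi^{(r)}(t)|+Ch^{2r}.$$

Each derivative of $g^t(i)$ in $t$ is at most $C|i\delta|^r=Ch^r|i/H|^r$ in absolute value. The chain rule and Lemma A.6, with $F=H^{-r}u_0$, give $|\Phi^{(r)}|\le Ch^rH^r$. As $\delta^rH^r=h^r$, we conclude that $|Ee_0|\le Ch^{2r}$. The three steps prove (b).

(c) Centre the index at the design point nearest to $x$. Let $\Psi(g)=E\hat f_k(x)$, regarded as a function of the mean vector of the fold. Adding a constant to the data adds it to the fit, so $D\Psi(g)[\mathbf 1]=1$.

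Let $w$ be the indicator of $[-N_{q+1},N_{q+1}]$. Apply the second bound in Lemma A.6 to each fitted value in (3), in the direction $h^r(\mathbf 1-w)$. This gives
$$|D\Psi(g)[\mathbf 1-w]|\le C8^{-q}.$$
Fix $q$ so that the right side is at most $1/2$. By (A8) and (A9),
$$\tfrac12\le D\Psi(g)[w]\le C\{\operatorname{Var}\hat f_k(x)\}^{1/2}H^{1/2}.$$
Now (c) follows from (A2). ∎

**Proof of Corollary 2.2.** By independence and Theorem 2.1, each $\hat y_i(K)$ with $x_i\in I$ has bias $O(h^\beta)$ and variance of exact order $h^{2r}/K=1/(nh)$. This proves (5).

The variables $h^{-r}\{\hat f_k(x)-f(x)\}$ are independent. They have bounded fourth moments, variances bounded away from zero, and means $O(h^{\beta-r})$. The condition on $K$ is equivalent to $\sqrt K\,h^{\beta-r}\to0$. Lyapunov's theorem applies to their sum. By Chebyshev's inequality, their sample variance differs from their average variance by $o_P(1)$. This proves the limit. ∎

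**Proof of Theorem 2.3.** By (5), it suffices to construct $f$ for which the squared bias is at least $ch^{4r}$.

Choose disjoint closed intervals $I_1,I_2\subset I$ of positive length. Choose a smooth function $\omega$, supported in their interiors, that is non-negative on $I_1$ and at least one on a subinterval $I_0\subset I_1$. Adjust it on $I_2$ so that it is orthogonal to all polynomials of degree less than $r$. Then $\omega=\zeta^{(r)}$ for a smooth function $\zeta$ supported in $I$.

Let $f$ be smooth with $f^{(r)}\ge1$, $f^{(r)}=1$ on $I_1$, and $f^{(r)}=\lambda$ on $I_2$. The constant $\lambda$ will be large. For a fold with design points $z_j$, put $\zeta_j=\zeta(z_j)$. By (A1),
$$\delta\sum_j\zeta_jEe_j=\delta\sum_j(\Delta^r\zeta_j)Eu_j. \tag{A11}$$
Here $\delta^{-r}\Delta^r\zeta_j$ is an average of $\omega$ over $[z_j,z_j+r\delta]$.

*Contribution of $I_2$.* Apply Lemma A.4 with $\lambda^{1/r}\delta$ in place of $\delta$, with $a=A=1$, and with $B$ depending on $\lambda$. This replaces $H$ by $\lambda^{-2/(2r+1)}H$. For small $\delta$, at the indices that contribute,
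$$Eu_j\le C\lambda^{-(2r-1)/(2r+1)}H^{r-1/2},$$
with $C$ independent of $\lambda$. Since $\delta^rH^{r-1/2}=h^{2r}$, the contribution to (A11) is at most $C\lambda^{-(2r-1)/(2r+1)}h^{2r}$ in absolute value.

*Contribution of $I_1$.* All these terms are non-negative. Put $N=\lceil H\rceil$, and centre the index so that $[-3N,3N]$ corresponds to points of $I_0$. Then
$$0\le\langle\phi,\Delta^r\hat\theta\rangle=\langle\phi,\Delta^rg\rangle+\langle\nabla^r\phi,\epsilon\rangle+\langle\Delta^r\nabla^r\phi,u\rangle.$$
Since $u\ge0$, it follows that
$$CN^{-2r}\sum_{|i|\le3N}u_i\ge\big(-\langle\nabla^r\phi,\epsilon\rangle-CN\delta^r\big)_+.$$
Both $\|\nabla^r\phi\|$ and $N\delta^r$ are of order $N^{1/2-r}$. By Lindeberg's theorem, $\langle\nabla^r\phi,\epsilon\rangle/\|\nabla^r\phi\|$ has a non-degenerate normal limit. The right side therefore has expectation at least $cN^{1/2-r}$, and
$$\sum_{|i|\le3N}Eu_i\ge cN^{r+1/2}.$$
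There are at least $c/(\delta N)$ disjoint runs of this kind in the middle half of $I_0$. So $I_1$ contributes at least $ch^{2r}$ to (A11), with $c$ independent of $\lambda$.

Fix $\lambda$ so large that (A11) is at least $ch^{2r}$ for every fold and all small $\delta$. Finally,
$$\frac1n\sum_i\zeta(x_i)\{E\hat y_i(K)-f(x_i)\}=\frac1{K(K-1)}\sum_{k\ne l}\delta\sum_{i\in\text{fold }k}\zeta(x_i)\{E\hat f_l(x_i)-f(x_i)\}.$$
The translates of $b_r$ sum to one, and $\zeta$ and $f$ are Lipschitz. Hence the term for the pair $(k,l)$ equals (A11) for fold $l$, up to $O(\delta)=O(h^{2r+1})$. The left side is therefore at least $ch^{2r}$, and the Cauchy–Schwarz inequality gives the bound on the squared bias.

The last claims of the theorem follow by balancing $1/(nh)$ with $h^{4r}$ and using $K=nh^{2r+1}$. ∎

**Proof of Lemma 2.4.** Let $d_K$ be the vector of $\hat y_i(K)-f(x_i)$ over $x_i\in I$, and put $t_K^2=E\|d_K\|^2$. Write $\sigma^2=E\epsilon_1^2$, so that $\sigma^2\le c_P$.

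We first bound the cross term. Decompose $d_K=Ed_K+\sum_lv_l$, where $v_l$ is the centred contribution of the fit from fold $l$. The vector $v_l$ vanishes on fold $l$. For $k\ne l$, put
$$V_{kl}=\sum_{i\in\text{fold }k,\ x_i\in I}\epsilon_iv_{l,i}.$$
This has mean zero when either fold $k$ or fold $l$ is integrated out. Terms with different unordered pairs $\{k,l\}$ are therefore orthogonal to each other and to $\langle\epsilon,Ed_K\rangle$. Hence
$$E\langle\epsilon,d_K\rangle^2\le\sigma^2\|Ed_K\|^2+2\sum_{k\ne l}EV_{kl}^2\le2\sigma^2t_K^2. \tag{A12}$$

Next we show that $\|d_K\|$ is concentrated. Projection onto a closed convex set is non-expansive. Also, each fitted value receives total weight at most $K$ when (3) is evaluated over the whole design. By Jensen's inequality, two data vectors $y,y'$ give
$$\|d_K-d_K'\|^2\le\frac K{K-1}\|y-y'\|^2\le2\|y-y'\|^2.$$
Thus (C1) gives $\operatorname{Var}\|d_K\|\le2c_P$, and
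$$E(\|d_K\|-t_K)^2=2t_K(t_K-E\|d_K\|)\le2\operatorname{Var}\|d_K\|\le4c_P. \tag{A13}$$

Let $Z$ be the maximum over $K\in\mathcal K$ of $|\langle\epsilon,d_K\rangle|/t_K$ and $\big|\|d_K\|-t_K\big|$, with $0/0=0$. By (A12) and (A13), $EZ^2\le6c_P|\mathcal K|$. For every $K\in\mathcal K$,
$$|\langle\epsilon,d_K\rangle|\le Z(\|d_K\|+Z).$$
Since $\hat K$ minimises $\|d_K\|^2-2\langle\epsilon,d_K\rangle$, we obtain
$$(\|d_{\hat K}\|-Z)^2\le(\|d_K\|+Z)^2+4Z^2.$$
Therefore $\|d_{\hat K}\|\le\|d_K\|+4Z$ for every $K\in\mathcal K$. ∎

**Proof of Theorem 2.5.** Lemma 2.4 and Minkowski's inequality give
$$\{EL(\hat K)\}^{1/2}\le\min_{K\in\mathcal K}R(K)^{1/2}+C(n^{-1}\log n)^{1/2}. \tag{A14}$$

(a) For $K\le\sqrt n$ we have $h\le n^{-1/(4r+2)}$. By the lower bound in (5), the last term of (A14) is negligible relative to the first.

The set $\mathcal K$ contains a value within a factor of two of $n^{2(\beta-r)/(2\beta+1)}$. For this value, $h\asymp n^{-1/(2\beta+1)}$, and (5) gives the stated rate. The claim about the full-sample fit is Theorem 2.1(c) with $K=1$.

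(b) Take $K=2$ in (A14). By Lemma A.1, the total variation of $f$ over the design is at most $2rA$. Applying (3) to the true values of $f$ on either fold therefore produces a mean-squared error $O(1/n)$ over the design points in $I$. By Jensen's inequality, the errors of the fitted values contribute at most $CR_{\rm half}$. Thus $R(2)\le C(R_{\rm half}+1/n)$, and (b) follows. ∎
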